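# How Large Must a Learned Statistician Be? Depth–Width Bounds for Log-Feature Estimators of the Number of Distinct Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu et al. (PVLDB 2022) estimate the number of distinct values (NDV) in a column by feeding the logarithms of sample-profile features to a LeakyReLU network. The network is meant to approximate a maximum likelihood estimator (MLE). We determine how accurate this architecture can be under the best possible choice of weights.

Consider samples of $n$ out of $N$ rows, and columns with at least $n$ distinct values. Suppose the network has $L$ hidden layers and width $W$ (inputs included), reads at least three profile entries, and has $L\ln W$ at most a small constant times $\min\{\ln n,N/n\}$. We construct one workload on which every such network has ratio error
$$\Omega\Big(\sqrt{N/(nL\ln W)}\Big)$$
with probability at least $0.45$. For $4\le L\le W^{1/3}$, an explicit network with weights depending on $N$ and $n$ matches this bound.

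The obstacle is the architecture rather than the sample. At $n=\lceil N/\ln N\rceil$, the MLE has bounded ratio error on these columns with high probability, and approximating it within a constant factor requires width $N^{\Omega(1/L)}$. The results are asymptotic, and the constants are not optimized.

## 1 Introduction

Query optimizers and data profilers often have to estimate the NDV of a column from a small random sample. Classical estimators are explicit formulas in the sample profile. Wu et al. [17] proposed to train a neural network on synthetic columns instead, and asked whether a model obtained in this way can stand in for the MLE. Their estimator takes logarithms of the features, applies a few LeakyReLU layers, and exponentiates the result. It performs well on real tables.

How far can this design be taken with better training data, a better loss, or a larger network? The known negative results [5, 17] do not answer the question. They exhibit columns that no estimator can tell apart, so they constrain the network and the MLE equally. Universal approximation does not answer it either, because it does not say how large the network must be.

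We answer it for columns with at least as many distinct values as the sample has rows. In the parameter range given in the abstract, the best ratio error depends on the architecture only through $L\ln W$, up to a constant factor.

### Logarithms Bend Hyperplanes: a Toy Example

Log features are well suited to products. For example, the logarithm of Chao's correction term $f_1^2/(2f_2)$ is affine in $\ln f_1$ and $\ln f_2$.

Sums are harder. In the coordinates $u=\ln(f_3/f_1)$ and $v=\ln(f_2/f_1)$, the test $f_1+f_3>2f_2$ has the strictly convex boundary $v=\ln((1+e^u)/2)$. On a fixed interval, a polygonal line with $P$ pieces misses this curve by $\Omega(P^{-2})$.

Statistically optimal NDV estimators are signed sums of profile entries, and a sum of $\ell$ terms needs about $\ell$ digits of precision. A network has $W^{O(L)}$ linear pieces along a line. This suggests that it can use only about $L\ln W$ terms.

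The suggestion is not a proof. A network need not imitate any known estimator. It also has to be right only on profiles that can actually occur, and these form a very thin set. Most of our work goes into showing that this set is curved relative to every hyperplane in log space.

### Contributions and Proof Overview

- *A lower bound for all weights.* Under the size conditions above, Theorem 1 gives two distributions over columns, with NDV $O(nL\ln W)$ and $\Omega(N)$ respectively, that no network of the given shape separates. The distributions do not depend on the weights, so even training on the test workload cannot help.

- *A curvature estimate.* We plant a moment-matched pair of columns in a random background. Every neuron that depends on the background has a large third derivative in some background direction. Hence neurons are rarely near their switching points, and the two columns usually produce the same activation pattern.

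- *A matching network.* For $4\le L\le W^{1/3}$, Theorem 2 attains the lower bound within a constant factor.

- *A separation from the MLE.* For $N/\ln N\le n\le N/2$, the MLE is accurate on columns with NDV at least $n$ (Theorem 3). At the lower end of this range, a network of constant depth therefore needs polynomial width to approximate it (Corollary 1).

### Related Work

**Learned NDV estimation.** The architecture and the MLE studied here are those of [17]. Later systems learn the coefficients of a polynomial estimator [6], or learn to select and combine estimators [20]. We know of no earlier lower bound for NDV estimation in terms of network size.

**Sample-based NDV estimation.** Charikar et al. [5] determined the order of the worst-case ratio error. Their argument was made instance-wise in [17] and extended to several attributes in [22]. For small additive error relative to $N$, the sample complexity is $\Theta(N/\ln N)$; see [11, 15, 18, 19]. Those works developed moment matching and polynomial estimators, and our Propositions 2 and 6 are versions of these tools. Complex analysis was applied to related problems in [9, 10]. Theorem 3 adapts the counting argument of Acharya et al. [1] and is included for comparison.

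**Expressiveness of ReLU networks.** Counting linear pieces along a line is a method of Telgarsky [14]. It yields depth–width bounds for approximating a given curved function to high precision [7, 13, 21]. In our problem no target function is given, a large multiplicative error is allowed, and the inputs are noisy. We combine piece counting with a classical sublevel-set estimate (see [4]). Our upper bound uses digit extraction, as in [3, 7].

### Paper Organization

Section 2 fixes notation and Section 3 states the results. Section 4 builds the hard workload, and Section 5 describes the matching estimator. All proofs not given along the way are in the appendix.

## 2 Preliminaries

**Problem statement.** A column has $N$ rows and $D$ distinct values. We draw $n$ rows uniformly without replacement, and put $r=n/N$. The ratio error of an estimate $\hat D$ is
$$\mathrm{err}(\hat D,D)=\max\{\hat D/D,\;D/\hat D\}.$$

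**Profile.** Let $F_k$ count the values that occur $k$ times in the column, and let $f_j$ count those that occur $j$ times in the sample. Thus $D=\sum_kF_k$, and the sample NDV is $d=\sum_jf_j$.

The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

### 2.1 The MLE

Let $\mathcal F(D,N)$ be the set of profiles with $N$ rows and NDV $D$. Following [17], $D^{\sf MLE}$ is any maximizer over $D$ of
$$\frac1{|\mathcal F(D,N)|}\sum_{F\in\mathcal F(D,N)}\mathbb P(f\mid F).\tag{1}$$

### 2.2 Log-Networks

For a cut-off $m$, the features of [17] are
$$x=(N,\,n,\,n_c,\,d,\,d_c,\,1/r,\,f_1,\dots,f_m),\qquad n_c=\sum_{j>m}jf_j,\quad d_c=\sum_{j>m}f_j.$$

An *$(L,W)$-log-network* is an estimator $h=\exp\big(g(\ln(x+\varepsilon))\big)$ with the following ingredients.

- The cut-off satisfies $3\le m\le W-6$, and the offset satisfies $0<\varepsilon\le1$.
- The function $g$ is a feedforward network with an affine output and $L\ge1$ hidden layers, each of at most $W$ units.
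- The activation is $u\mapsto\max\{u,\alpha u\}$, where $0\le\alpha<1$.

Weights and biases are arbitrary real numbers. An activation on the output can be counted as one more layer. Throughout,
$$K=L\ln W.$$

### 2.3 Known Negative Results

Over all columns, the optimal ratio error at constant confidence has order $\sqrt{N/n}$, and the estimator GEE attains it [5]. The instance-wise lower bound of [17] has order $\sqrt{1+N/(nd)}$ and requires roughly $n\ge d\ln d$.

Both proofs use a column with very few distinct values. On the class $D\ge n$, estimators can do much better than $\sqrt{N/n}$, so we compare them there.

## 3 Overview of Results

There are absolute constants $c_0,C_0>0$ for which the following statements hold. The first two assume
$$K\le c_0\min\{\ln n,\;N/n\}.\tag{2}$$

**Theorem 1.** *Assume (2) and $3\le m\le W-6$. There are distributions $\mathcal W_0,\mathcal W_1$ on size-$N$ columns, depending only on $(N,n,m,L,W)$, with these properties.*

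1. *Under $\mathcal W_0$ we have $n\le D\le C_0Kn$. Under $\mathcal W_1$ we have $D\ge N/64\ge n$.*
2. *For every $(L,W)$-log-network $h$ with cut-off $m$ and every $\theta>0$,*
$$\big|\mathbb P_{\mathcal W_0}(h>\theta)-\mathbb P_{\mathcal W_1}(h>\theta)\big|\le0.1 .$$

*Consequently, on the equal mixture of $\mathcal W_0$ and $\mathcal W_1$, every such $h$ satisfies*
$$\mathrm{err}(h,D)\ge\frac18\sqrt{\frac N{C_0\,nL\ln W}}$$
*with probability at least $0.45$.*

**Theorem 2.** *Assume (2) and $4\le L\le W^{1/3}$. For any admissible $\varepsilon$ and $\alpha$, there is an $(L,W)$-log-network $h$ with $m=W-6$ such that, for every size-$N$ column with $D\ge n$,*
$$\mathrm{err}(h,D)\le C\sqrt{\frac N{nL\ln W}}$$
*with probability at least $1-\exp(-n^{0.7})$. The weights depend on $N$ and $n$, but not on the column.*

The next theorem shows that the sample contains much more information than a small network can use.

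**Theorem 3.** *Let $N\to\infty$ with $N/\ln N\le n\le N/2$. Uniformly over columns with $D\ge n$, with probability $1-o(1)$,*
$$\mathrm{err}(D^{\sf MLE},D)\le1+\frac{CN}{n\ln N}.$$
*The same bound holds for a linear combination of $d$ and the first $O(\ln n)$ profile entries.*

For example, fix $L$ and $W$, fix a rate $r\le c_0/K$, and let $N$ grow. On the hard workload the ratio error of the MLE tends to $1$. That of every $(L,W)$-log-network remains $\Omega(1/\sqrt{rK})$ with probability at least $0.45$.

**Corollary 1.** *Let $N$ be large and $n=\lceil N/\ln N\rceil$. Suppose that an $(L,W)$-log-network $h$ satisfies $\mathrm{err}(h,D^{\sf MLE})\le R$ with probability at least $2/3$ on every size-$N$ column with $D\ge n$. Then $W\ge N^{c/(R^2L)}$.*

*Proof.* If (2) fails, then $K\ge c\ln N$ and we are done. Otherwise, on the mixture in Theorem 1, the hypothesis and Theorem 3 give $\mathrm{err}(h,D)\le CR$ with probability at least $2/3-o(1)>0.55$. This event meets the event in Theorem 1, so $\sqrt{(\ln N)/K}\le CR$. ∎

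## 4 Building a Hard Workload

We use the parameters
$$\Gamma=18^3,\qquad\rho=\Gamma^{-15},\qquad\eta=\rho^2/100,\qquad\kappa=\lceil C_1K\rceil,$$
$$J=\Big\lceil\frac{3\ln n}{4\ln(1/\rho)}\Big\rceil,\qquad p=\min\{m+1,J\},\qquad p'=\min\{m,J\}.$$

We first choose the absolute constant $C_1$ large, and then choose $c_0$ small. Since $K>2$, condition (2) makes $n$ as large as we need. It also gives
$$\kappa\le(\ln n)/100,\qquad r\kappa\le\eta/2,\qquad p'\ge3.$$
In this section and its proofs, $c$ and $C$ do not depend on $C_1$, and $o(1)$ tends to zero as $n\to\infty$, uniformly in all other parameters.

### 4.1 Population Profile Generation

For a sequence $\nu=(\nu_k)_{k\ge1}$, define
$$(\mathsf S\nu)_j=\sum_k\nu_k\binom kjr^j(1-r)^{k-j}\qquad(j\ge1).$$
If $\nu$ is a population profile, then $\mathsf S\nu$ is the expected sample profile when rows are kept independently with probability $r$.

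**The background.** Put
$$q=\frac{\rho}{r+(1-r)\rho},\qquad\mu_k=\frac N8(1-q)^2q^{k-1},\qquad\beta_j=\frac n8(1-\rho)^2\rho^{j-1}.$$
The choice of $J$ gives
$$\rho^J\le n^{-3/4},\qquad\beta_J\ge n^{1/4}/16,\qquad\Gamma^{J-1}\le n^{0.05}.\tag{3}$$

Profile entries beyond $J$ can be too noisy to replace by their means. We therefore perturb the background in directions that leave those entries almost unchanged. The network sees the first $J$ entries of a profile $u$ only through
$$y(u)=\Big(u_1,\dots,u_{p-1},\ \sum_{j=p}^Ju_j\Big).$$

**Proposition 1.** *We have $\mathsf S\mu=\beta$. Moreover, let $w$ be complex with $0<|w|\le1/18$ and $|\arg w|\le\pi/3$. There is a complex sequence $\nu^w$ such that*
$$|\nu^w_k|\le4\mu_k\ \text{ for all }k,\qquad y(\mathsf S\nu^w)=(\beta_jw^{j+1})_{j\le p},\qquad(\mathsf S\nu^w)_j=0\ \text{ for }J<j\le2J.$$

Let $\tau\le1/216$ be a small positive absolute constant, fixed in Appendix 7.4, and let
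$$\Omega=\{\tau,2\tau,3\tau,4\tau,6\tau,12\tau\}\ \cup\ \Big\{\tfrac1{18}e^{2\pi\mathrm il/(3p)}:l\in\mathbb Z,\ -\tfrac p2<l\le\tfrac p2\Big\}.$$
Let $V_0$ list the real and imaginary parts of $\nu^w$ for $w\in\Omega$. Let $V$ list all sums $v_1\pm v_2\pm v_3$ with $v_1,v_2,v_3\in V_0$. Then $|V|\le CW^3$.

For $t\in[-1,1]^V$, define
$$\mu(t)=\mu+\frac1{24|V|}\sum_{v\in V}t_v\,v.$$
Entrywise, $\mu/2\le\mu(t)\le3\mu/2$.

**The planted pair.** To this background we add one of two profiles. They have very different NDVs but almost the same expected sample profile.

**Proposition 2.** *There are nonnegative sequences $\omega^0,\omega^1$, supported on $k\le\kappa/r$, such that for $s\in\{0,1\}$ and $j\ge1$,*
$$\sum_kk\,\omega^s_k\le\frac{9N}{32},\qquad\sum_k\omega^0_k\le\frac{n\kappa}{2\eta},\qquad\omega^1_1=\frac N{32},$$
$$(\mathsf S\omega^s)_j\le ne^{\kappa/50}\rho^{2j-2},\qquad\big|(\mathsf S\omega^1-\mathsf S\omega^0)_j\big|\le ne^{-2\kappa}\rho^{2j-2}.$$

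**The workload.** A column of $\mathcal W_s$ is generated in three steps.

1. Draw $t$ uniformly from $[-1,1]^V$.
2. Independently for each $k$, create $\mathrm{Poisson}(\mu_k(t)+\omega_k^s)$ *ordinary* values of frequency $k$.
3. Give all remaining rows one further value, the *filler*.

Set $C_0=4C_1/\eta$. The generation *fails* if the ordinary values occupy more than $3N/4$ rows, or if the NDV violates part 1 of Theorem 1. On failure we output a fixed column, with $D=n$ if $s=0$ and $D=N$ if $s=1$.

Write $\lambda^s(t)=\mathsf S(\mu(t)+\omega^s)$. Since $\mathsf S$ preserves nonnegativity and $\beta_j\ge n\rho^{j-1}/16$,
$$\frac{\beta_j}2\le\lambda^s_j(t)\le18e^{\kappa/50}\beta_j,\qquad|\lambda_j^1(t)-\lambda_j^0(t)|\le16e^{-2\kappa}\rho^{j-1}\beta_j,\qquad\sum_jj\lambda^s_j(t)\le\frac n2.\tag{4}$$

### 4.2 Sample Profile Generation

Let $f^\circ$ be the sample profile of the ordinary values. Let $H=(H_j)_{j>J}$ have independent $\mathrm{Poisson}(\beta_j)$ entries. Call $H$ *typical* if $\sum_jH_j\le\beta_J$ and $\sum_jjH_j\le n/4$.

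**Proposition 3.** *For every $t$ and $s$, the column and its sample can be coupled with $H$ so that, with probability $1-o(1)$, all of the following hold:*

- *the generation does not fail, and the filler is sampled more than $\max\{m,J\}$ times;*
- *$H$ is typical, and $f^\circ_j=H_j$ for all $j>J$;*
- *$|f^\circ_j-\lambda^0_j(t)|\le18e^{-2\kappa}\Gamma^{1-j}\beta_j$ for all $j\le J$.*

The law of $H$ depends on neither $t$ nor $s$. The center $\lambda^0(t)$ in the last item is the same for both values of $s$.

### 4.3 Features and Model Structure

Fix a typical $H$. On the event of Proposition 3, each coordinate of $x+\varepsilon$ is either determined by $(N,n,H)$ or is one of the following affine functions of $y=y(f^\circ)$:
$$\begin{aligned}
z_j&=y_j+\varepsilon&&(j\le p';\text{ feature }f_j),\\
z_p&=y_p+1+\textstyle\sum_jH_j+\varepsilon&&(\text{only if }m<J;\text{ feature }d_c),\\
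z_{p+1}&=\textstyle\sum_{j\le p}y_j+1+\sum_jH_j+\varepsilon&&(\text{feature }d),\\
z_{p+2}&=n-\textstyle\sum_{j\le p'}jy_j-\sum_{J<j\le m}jH_j+\varepsilon&&(\text{feature }n_c).
\end{aligned}$$

Let $z(t)$ be the *ideal input*, obtained by taking $y=y(\mathsf S\mu(t)+\mathsf S\omega^0)$. Put $\bar\jmath=j$ for $j\le p$, and $\bar\jmath=1$ for $j\in\{p+1,p+2\}$. By (3), (4) and typicality,
$$\beta_{\bar\jmath}/2\le z_j(t)\le Ce^{\kappa/50}\beta_{\bar\jmath}.\tag{5}$$

The *state* of a unit records whether its pre-activation is positive. Once the states in all earlier layers are fixed, its pre-activation has the form
$$G(t)=a_0+\sum_{j=1}^{p+2}a_j\ln z_j(t).\tag{6}$$
We measure the coefficients by $\|a\|=\max_{j\ge1}|a_j|\Gamma^{-\bar\jmath}$. The central estimate says that no choice of coefficients makes $G$ flat.

**Proposition 4.** *For every typical $H$, every $G$ of the form (6), and every $t\in[-1,1]^V$,*
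$$\max_{v\in V}\Big|\frac{\partial^3G}{\partial t_v^3}(t)\Big|\ge e^{-\kappa/4}\|a\|.$$

Given a network and a threshold $\theta$, append a unit with pre-activation $g-\ln\theta$. For a unit $U$, let $G_{U,t}$ be the function (6) obtained by freezing all earlier units in their states at $z(t)$. Call $t$ *bad* if some $G_{U,t}$ has $\|a\|>0$ and $|G_{U,t}(t)|\le e^{-\kappa}\|a\|$.

**Proposition 5.** *For every typical $H$, every $(L,W)$-log-network with cut-off $m$, and every $\theta$, a uniform $t$ is bad with probability at most $0.01$.*

If $t$ is not bad, neither the planted difference nor the sampling noise allowed by Proposition 3 can change the state of a unit. Appendix 7.6 derives Theorem 1 from this.

## 5 A Matching Estimator

Both upper bounds use a linear statistic built from the Fejér kernel.

**Proposition 6.** *Let $n$ be large and $r\le1/2$, and let $\ell$ be an integer with $2\le\ell\le(\ln n)/100$. There are coefficients $b_j$ with $|b_j|\le12^\ell$ and a function $\varphi$ such that, for all $k\ge1$,*
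$$c\min\{1,r\ell\}\le\varphi(k)\le\min\{3/2,\;2r\ell k\},\qquad|\varphi(k)-1|\le\frac3{r\ell}.\tag{7}$$
*Put $Z=d-\sum_{1\le j<\ell}b_jf_j$ and $\Phi(F)=\sum_kF_k\varphi(k)$. Then for every size-$N$ column,*
$$\mathbb P\big(|Z-\Phi(F)|>n^{0.9}\big)\le\exp(-n^{0.7}).\tag{8}$$

When $r\ell\le1$ and $D\ge n$, the quantity $\max\{Z,n\}$ lies between $cr\ell D$ and $CD$ with high probability. Dividing it by $\sqrt{r\ell}$ balances the two sides.

To compute $Z$, a log-network must undo its input logarithms to precision $e^{-O(\ell)}$. Every two layers can recover $\Theta(\ln W)$ digits, which allows $\ell=\Theta(L\ln W)$. Appendix 7.8 gives the construction.

## 6 Conclusion and Future Work

On columns with $D\ge n$, and under the conditions of Theorem 2, the best $(L,W)$-log-network has ratio error $\Theta(\sqrt{N/(nL\ln W)})$. No change to the training data, loss, or regularizer improves this order. A change to the features can: by Theorem 3, one linear unit on the raw counts has the guarantee that we prove for the MLE.

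The constants in the lower bound are very large. It therefore makes no numerical prediction about the experiments in [17], and does not contradict them. Finding hard workloads at practical sampling rates is open. So is the case of smooth activations, to which piece counting does not apply.

## 7 Appendix

### 7.1 Proof of Proposition 1

Say that a sequence $u$ has *cost at most $\gamma$* if $u=\mathsf S\nu$ for some complex $\nu$ with $|\nu_k|\le\gamma\mu_k$ for all $k$. Costs obey the triangle inequality, for both sums and integrals.

*Step 1: geometric sequences.* Let $q(z)=z/(r+(1-r)z)$, so that $q=q(\rho)$. If $|q(z)|<1$, the negative binomial series gives
$$\sum_kq(z)^k\binom kjr^j(1-r)^{k-j}=z^j\,\frac{r+(1-r)z}r.\tag{9}$$
Hence $\mathsf S\mu$ is geometric with ratio $\rho$. Also $\sum_jj(\mathsf S\mu)_j=r\sum_kk\mu_k=n/8$. These two facts give $\mathsf S\mu=\beta$.

Let $\mathbb D=\{w:|2w-1|\le1\}$. A nonzero $w\in\mathbb D$ has $\mathrm{Re}(1/w)\ge1$. Since $1/q(\rho w)=1-r+r/(\rho w)$, it follows that $|q(\rho w)|\le q$. Therefore
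$$\nu_k=\mu_k\Big(\frac{q(\rho w)}q\Big)^k\,\frac{r+(1-r)\rho}{r/w+(1-r)\rho}$$
satisfies $|\nu_k|\le\mu_k$. By (9), $\mathsf S\nu$ equals $E(w):=(\beta_jw^{j+1})_{j\ge1}$. So $E(w)$ has cost at most $1$ for all $w\in\mathbb D$.

*Step 2: clearing the entries $J<j\le2J$.* For $1\le l\le2J$, let $\gamma_{il}$ be the coefficient of $w^{l+1}$ in $(2w-1)^i$. Then $|\gamma_{il}|\le3^i$. Put
$$k_l(w)=\sum_{i=0}^{2J+1}\gamma_{il}(2w-1)^{-i}.$$
On $\partial\mathbb D$ we have $|k_l|\le9^{J+1}$.

Let $P$ be a polynomial of degree at most $2J+1$. Expanding $P$ in powers of $2w-1$ shows that the average of $k_lP$ over $\partial\mathbb D$ is the coefficient of $w^{l+1}$ in $P$. Thus the average $E_l$ of $k_l(w)E(w)$ has cost at most $9^{J+1}$, and its $j$th entry is $\beta_l\mathbf 1[j=l]$ for $j\le2J$.

For $w\in\mathbb D$ with $|w|\le1/9$, put
$$\tilde E(w)=E(w)-\sum_{J<l\le2J}w^{l+1}E_l.$$
This sequence has cost at most $2$. It agrees with $E(w)$ for $j\le J$ and vanishes for $J<j\le2J$.

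*Step 3: correcting $y_p$.* Let $u^*$ be the average of $(w-\frac1{18})^{-p-1}\tilde E(w)$ over the circle $|w-\frac1{18}|=\frac1{18}$. It has cost at most $2\cdot18^{p+1}$ and vanishes for $J<j\le2J$. For $j\le J$,
$$u^*_j=\beta_j\binom{j+1}{p+1}18^{p-j}.$$
Hence $y(u^*)=(0,\dots,0,y^*)$ with $y^*\ge\beta_p$.

Every $w$ in the statement lies in $\mathbb D$ and satisfies
$$\big|y_p(\tilde E(w))-\beta_pw^{p+1}\big|\le\beta_p18^{-p-1}.$$
We remove this discrepancy by subtracting a multiple of $u^*$ whose coefficient has modulus at most $18^{-p-1}$. The result has cost at most $4$. ∎

### 7.2 Proof of Proposition 2

Let $b=\lfloor\eta/(r\kappa)\rfloor\ge2$. Take the nodes $k_0=b$ and $k_l=2bl^2$ for $1\le l\le\kappa$. All of them satisfy $rk_l\le2\eta\kappa$.

Let $\gamma_l$ be the Lagrange weights for evaluation at $1$, so that $P(1)=\sum_l\gamma_lP(k_l)$ whenever $\deg P\le\kappa$. For $l\ge1$,
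$$|\gamma_l|\le\frac1{2l^2-1}\prod_{\substack{1\le i\le\kappa\\ i\ne l}}\frac{i^2}{|i^2-l^2|}=\frac1{2l^2-1}\cdot\frac{2(\kappa!)^2}{(\kappa-l)!\,(\kappa+l)!}\le\frac2{l^2}.$$
Since $\sum_{l\ge0}\gamma_l=1$, we get $\sum_{l\ge0}|\gamma_l|\le8$.

Define $\Delta_1=N/32$ and $\Delta_{k_l}=-N\gamma_l/(32k_l)$, with all other entries zero. Let $\omega^1$ and $\omega^0$ be the positive and negative parts of $\Delta$. Then
$$\sum_kk|\Delta_k|\le\frac{9N}{32},\qquad\sum_k\omega^0_k\le\frac N{4b}\le\frac{n\kappa}{2\eta}.$$

Put $X=\rho^{-2}$. On the support of $\Delta$ we have $rkX\le\kappa/50$. The bound on $\mathsf S\omega^s$ now follows from
$$\binom kjr^j\le\frac{(rk)^j}{j!}\le rk\,X^{1-j}e^{rkX}.$$

For the difference, put $M_i=r^i\sum_k\Delta_k\binom ki$. Expanding $(1-r)^{k-j}$ gives
$$(\mathsf S\Delta)_j=\sum_{i\ge j}(-1)^{i-j}\binom ijM_i.$$
For $1\le i\le\kappa+1$, the function $\binom ki/k$ is a polynomial in $k$ of degree at most $\kappa$, so $M_i=0$. For larger $i$ we have $|M_i|\le n(2\eta\kappa)^{i-1}/i!$. Therefore
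$$\sum_j|(\mathsf S\Delta)_j|X^j\le\sum_{i\ge\kappa+2}(2X)^i|M_i|\le2nX\sum_{i>\kappa}\frac{(\kappa/25)^i}{i!}\le2nX\sum_{i>\kappa}e^{-2i}\le nXe^{-2\kappa}.$$
Keeping one term on the left proves the last claim. ∎

### 7.3 Proof of Proposition 3

*The column.* Since $r\le\rho$, we have $r/(4\rho)\le1-q\le r/\rho$. Hence
$$\frac n{32\rho}\le\sum_k\mu_k\le\frac n{8\rho},\qquad\sum_kk^2\mu_k\le\frac{N\rho}r.$$
The number of ordinary rows has mean at most $15N/32$ and variance at most $2N^2\kappa/n$. The number of ordinary values is Poisson. Its mean lies in $[2n,\,n\kappa/\eta]$ when $s=0$, and is at least $N/32$ when $s=1$. By Chebyshev's inequality, the generation fails with probability $o(1)$.

*Independent sampling.* Give every row an independent uniform label in $[0,1]$. Let $f'$ be the profile of the ordinary rows with label at most $r$; we define it whether or not the generation fails. By Poisson splitting, the $f'_j$ are independent and Poisson with means $\lambda_j^s(t)$.

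Propositions 1 and 2 give
$$\sum_{j>J}|\lambda_j^s(t)-\beta_j|\le3ne^{\kappa/50}\rho^{2J}=o(1).$$
We can therefore couple so that $(f'_j)_{j>J}=H$ with probability $1-o(1)$. By Chebyshev's and Markov's inequalities, $H$ is typical with probability $1-o(1)$. By (3), (4) and Chebyshev's inequality,
$$\sum_{j\le J}\mathbb P\big(|f'_j-\lambda_j^s(t)|>n^{-0.1}\beta_j\big)\le CJe^{\kappa/50}n^{-0.05}=o(1).$$

*Fixed sample size.* Take the actual sample to be the $n$ rows with the smallest labels. Let $r_\pm=r(1\pm n^{-0.4})$. With probability $1-o(1)$, the sample contains every row with label at most $r_-$ and no row with label above $r_+$. Also with probability $1-o(1)$, it contains at least $n/8>\max\{m,J\}$ filler rows.

Let $R_j$ count the ordinary values that have at least $j$ labels in $[0,r_+]$, at least one of which exceeds $r_-$. On the event just described, $|f^\circ_j-f'_j|\le R_j$. Moreover, if $R_{J+1}=0$, the two profiles agree beyond $J$.

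The expected number of ordinary values with exactly $l$ labels in $[0,r_+]$ is at most $(r_+/r)^l\lambda^s_l(t)$. So for $j\le J+1$,
$$\mathbb ER_j\le2n^{-0.4}\sum_{l\ge j}l\,(1+n^{-0.4})^l\lambda^s_l(t)\le CJe^{\kappa/50}n^{-0.4}\beta_j.$$
Recall that $\beta_{J+1}\le n^{1/4}$. By Markov's inequality, with probability $1-o(1)$ we have $R_{J+1}=0$ and $R_j\le n^{-0.1}\beta_j$ for all $j\le J$.

Combining these bounds with (4) gives, for $j\le J$,
$$|f_j^\circ-\lambda^0_j(t)|\le\big(16e^{-2\kappa}\rho^{j-1}+2n^{-0.1}\big)\beta_j.$$
Finally, $\rho\le1/\Gamma$, and (3) gives $n^{-0.1}\le e^{-2\kappa}\Gamma^{1-J}$. ∎

### 7.4 Proof of Proposition 4

Fix $t$. For a sequence $\nu$, let $\xi_j(\nu)$ be the linear part of $z_j$, evaluated at $y(\mathsf S\nu)$ and divided by $\beta_{\bar\jmath}$. Put $b_j=a_j(\beta_{\bar\jmath}/z_j(t))^3$, and define the symmetric trilinear form
$$T(\nu,\nu',\nu'')=\sum_{j=1}^{p+2}b_j\,\xi_j(\nu)\,\xi_j(\nu')\,\xi_j(\nu'').$$
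Differentiating (6) gives
$$\frac{\partial^3G}{\partial t_v^3}(t)=\frac{2\,T(v,v,v)}{(24|V|)^3}.\tag{10}$$
Let $M=\max_{v\in V}|T(v,v,v)|$. We show that $\|b\|\le CM$.

*Polarization.* For $v_1,v_2,v_3\in V_0$, the number $24\,T(v_1,v_2,v_3)$ is a signed sum of the four values $T(v,v,v)$ with $v=v_1\pm v_2\pm v_3$. Splitting into real and imaginary parts gives $|T(\nu^{w_1},\nu^{w_2},\nu^{w_3})|\le2M$ for all $w_1,w_2,w_3\in\Omega$.

Put $A(x)=\sum_{j\le p}x^{j-1}$, $B(x)=\sum_{j\le p'}jx^{j-1}$ and $u=w_1w_2w_3$. By Proposition 1, the last inequality reads
$$\Big|\sum_{j\le p}b_ju^{j+1}+u^2\Big(b_{p+1}\prod_{i=1}^3A(\rho w_i)-b_{p+2}\prod_{i=1}^3B(\rho w_i)\Big)\Big|\le2M.\tag{11}$$

*The coefficients of $d$ and $n_c$.* Apply (11) to the triples
$$(\tau,12\tau,\tau),\qquad(2\tau,6\tau,\tau),\qquad(3\tau,4\tau,\tau).$$
They have the same product $u$. Subtracting the third expression from the first two therefore cancels the sum over $j\le p$.

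Put $x=\rho\tau$. Since $p,p'\ge3$, we have $A(x)=1+x+x^2+O(x^3)$ and $B(x)=1+2x+3x^2+O(x^3)$, uniformly in $p$ and $p'$. The two differences are the entries of
$$u^2\left[\begin{pmatrix}6x+120x^2&12x+360x^2\\ x+15x^2&2x+45x^2\end{pmatrix}+O(x^3)\right]\begin{pmatrix}b_{p+1}A(x)\\-b_{p+2}B(x)\end{pmatrix},$$
and each has modulus at most $4M$. The bracketed matrix has determinant $-30x^3+O(x^4)$. Fix $\tau$ so small that this determinant has modulus at least $x^3$. Then $|b_{p+1}|,|b_{p+2}|\le CM$.

*The remaining coefficients.* Take $w_1=w_2=w_3=\frac1{18}e^{2\pi\mathrm il/(3p)}$ in (11). For every residue $l$ modulo $p$, we obtain
$$\Big|\sum_{j\le p}b_j\Gamma^{-j-1}e^{2\pi\mathrm il(j+1)/p}\Big|\le CM.$$
Fourier inversion gives $|b_j|\Gamma^{-j}\le CM$ for all $j\le p$. Thus $\|b\|\le CM$.

By (5), $\|a\|\le Ce^{3\kappa/50}\|b\|$. Together with (10), this shows that some third derivative has modulus at least $cW^{-9}e^{-3\kappa/50}\|a\|$. Since $W\le e^{\kappa/C_1}$, this is at least $e^{-\kappa/4}\|a\|$ when $C_1$ is large. ∎

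### 7.5 Proof of Proposition 5

Call $t$ *$v$-bad* if some $G=G_{U,t}$ with $\|a\|>0$ satisfies
$$|G(t)|\le e^{-\kappa}\|a\|\qquad\text{and}\qquad\Big|\frac{\partial^3G}{\partial t_v^3}(t)\Big|\ge e^{-\kappa/4}\|a\|.\tag{12}$$
By Proposition 4, every bad point is $v$-bad for some $v$. Fix $v$, and restrict to a segment on which only $t_v$ varies.

*Few functions occur on the segment.* The derivative of a function (6) along the segment is rational, with a numerator of degree at most $p+1$. By Rolle's theorem, the function either vanishes identically or has at most $p+2\le W$ zeros.

Suppose the states in all earlier layers are constant on an interval. The next layer then divides it into at most $2W^2+1$ intervals and points, on each of which its own states are constant. By induction, the number of distinct functions $G_{U,t}$ that occur along the segment is at most
$$(LW+1)(2W^2+1)^L\le W^{5L}.$$

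*Each function satisfies (12) on a small set.* Fix $G$ with $\|a\|>0$. Its third derivative is a rational function that vanishes at infinity and has a denominator of degree at most $3W$. So the second inequality in (12) holds on a union of at most $6W+1$ closed intervals.

Suppose that, within one of these intervals, the first inequality holds on a set of measure $\sigma>0$. Choose four points of that set at mutual distances at least $\sigma/4$. The third divided difference of $G$ at these points equals $G'''(\zeta)/6$ for some $\zeta$ in the interval. Hence
$$\frac{e^{-\kappa/4}}6\le\frac{4e^{-\kappa}}{(\sigma/4)^3},$$
which gives $\sigma\le12e^{-\kappa/4}$.

Now sum over intervals and functions, integrate over the other coordinates of $t$, and sum over $v$. The probability that $t$ is bad is at most
$$12\,|V|\,W^{5L}(6W+1)\,e^{-\kappa/4}\le Ce^{9K-\kappa/4}.$$
This is at most $0.01$ when $C_1$ is large. ∎

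### 7.6 Proof of Theorem 1

Part 1 holds by construction. For part 2, fix $h$ and $\theta$, and use the coupling of Proposition 3.

On the event of that proposition, let $z'$ be the observed value of $(z_1,\dots,z_{p+2})$. Summing geometric series gives
$$|z'_j-z_j(t)|\le Ce^{-2\kappa}\Gamma^{-\bar\jmath}\beta_{\bar\jmath}.$$
By (5), $|\ln z'_j-\ln z_j(t)|\le Ce^{-2\kappa}\Gamma^{-\bar\jmath}$. So when $C_1$ is large, every coefficient vector $a$ satisfies
$$\Big|\sum_{j\ge1}a_j\big(\ln z_j'-\ln z_j(t)\big)\Big|\le CWe^{-2\kappa}\|a\|\le e^{-\kappa}\|a\|.\tag{13}$$

Suppose also that $t$ is not bad. We claim that every unit has the same state at $z'$ as at $z(t)$, and prove it by induction over the layers. If all earlier states agree, the two pre-activations of a unit $U$ are given by the same coefficients $a_0,a_1,\dots,a_{p+2}$.

- If $\|a\|=0$, the two pre-activations are equal.
- If $\|a\|>0$, then $|G_{U,t}(t)|>e^{-\kappa}\|a\|$. By (13), the two pre-activations have the same sign.

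Apply the claim to the appended unit. Outside an event of probability $0.01+o(1)$, the indicator of $h>\theta$ equals a function of $(t,H)$ that does not depend on $s$. The pair $(t,H)$ has the same law for $s=0$ and $s=1$. So the two probabilities in part 2 differ by at most $0.02+o(1)\le0.1$.

Finally, take $\theta=\sqrt{C_0KnN/64}$. By part 2,
$$\mathbb P_{\mathcal W_0}(h>\theta)+\mathbb P_{\mathcal W_1}(h\le\theta)\ge0.9.$$
On either event, the ratio error is at least $\sqrt{N/(64C_0Kn)}$. ∎

### 7.7 Proof of Proposition 6

*The polynomial.* Let
$$Q(x)=\frac{4^{\ell-1}}{\ell^2}\prod_{i=1}^{\ell-1}\Big(\sin^2\frac{\pi i}\ell-x\Big),\qquad\text{so that}\qquad Q(\sin^2\vartheta)=\Big(\frac{\sin\ell\vartheta}{\ell\sin\vartheta}\Big)^2.$$
The product formula gives $|Q(x)|\le12^\ell$ for complex $|x|\le2$, and $|Q(x)|\le(4x)^\ell$ for real $x\ge1$.

For $0<x\le1$ we have $0\le Q(x)\le\min\{1,1/(\ell^2x)\}$, and also
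$$c\min\{1,\ell^2x\}\le1-Q(x)\le2\ell^2x.\tag{14}$$
To check (14), write $x=\sin^2\vartheta$ with $0<\vartheta\le\pi/2$, and use
$$1-Q(x)=\frac2{\ell^2}\sum_{0\le i,j<\ell}\sin^2\big((i-j)\vartheta\big).$$
The upper bound follows from $|\sin k\vartheta|\le|k|\sin\vartheta$. For the lower bound when $\ell\vartheta\le\pi$, keep the terms with $|i-j|\le\ell/2$ and use $\sin u\ge2u/\pi$ on $[0,\pi/2]$. When $\ell\vartheta>\pi$, we have $Q(x)\le1/4$.

*The function $\varphi$.* Set $P(k)=Q(rk/(3\ell))$ and $\varphi(k)=1-(1-r)^kP(k)$. Write $x=rk/(3\ell)$.

- If $x\le1$, then $1-Q(x)\le\varphi(k)\le\min\{1,\;rk+1-Q(x)\}$.
- If $x>1$, then $|\varphi(k)-1|\le(4xe^{-3x})^\ell\le5^{-\ell}$.

In both cases (7) follows.

*The coefficients.* Let $b_j$ be $((1-r)/r)^j$ times the $j$th forward difference of $P$ at $0$. Then $b_0=1$, and $b_j=0$ for $j\ge\ell$. For $j<\ell$, Cauchy's estimate gives
$$|b_j|\le(3\ell)^{-j}\max_{[0,1]}|Q^{(j)}|\le(3\ell)^{-j}j!\,12^\ell\le12^\ell.$$
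By Newton's interpolation formula, $\mathbb E[1-b_X]=\varphi(k)$ when $X\sim\mathrm{Bin}(k,r)$.

*Concentration.* First keep rows independently with probability $r$. Then $Z$ is a sum of independent terms $1-b_X$, one for each distinct value, and $\mathbb EZ=\Phi(F)$. Each term has modulus at most $1+12^\ell\le2n^{0.025}$, and it vanishes if the value is not sampled. Hence $\mathrm{Var}\,Z\le4n^{1.05}$. Bernstein's inequality bounds the probability in (8) by $2\exp(-cn^{0.75})$.

Conditioning on exactly $n$ rows being kept gives our sampling model. This event has probability at least $1/(7\sqrt n)$, because $n$ is the mode of $\mathrm{Bin}(N,r)$ and at least $3/4$ of the mass lies within $2\sqrt n$ of it. So (8) holds for large $n$. ∎

### 7.8 Proof of Theorem 2

If $W$ is below an absolute constant, then so is $K$, and the constant output $\sqrt{nN}$ suffices. Otherwise put
$$B=\lfloor W^{1/3}\rfloor,\qquad I=\lfloor L/2\rfloor-1,\qquad\ell=\lfloor I(\ln B)/7\rfloor.$$
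Then $\ell\ge2$ and $cK\le\ell\le K$. By (2), Proposition 6 applies and $r\ell\le1$.

Two units with pre-activations $u$ and $-u$ yield both $u$ and $|u|$ as linear combinations. So we may use ReLUs and identity units, at the cost of a factor of two in width.

*Undoing the logarithm.* Let $x$ be one of the $\ell$ features $d,f_1,\dots,f_{\ell-1}$. Put $u=\ln(n+\varepsilon)-\ln(x+\varepsilon)\ge0$. One layer computes $u_0=\min\{u,5\ell\}$.

Set $E_0=1$ and $\delta_i=5\ell B^{-i}$. For $i=1,\dots,I$, use two layers to compute
$$\chi_l=\mathbf 1[u_{i-1}\ge l\delta_i]\quad(1\le l\le B),\qquad u_i=u_{i-1}-\delta_i\sum_l\chi_l,$$
$$E_i=E_{i-1}-\sum_l\big(e^{-(l-1)\delta_i}-e^{-l\delta_i}\big)\max\{0,\;E_{i-1}+\chi_l-1\}.$$
The feature $x$ takes finitely many values, so a steep enough ramp made of two ReLUs computes each indicator exactly.

Since $0\le E_{i-1}\le1$, the maximum equals $E_{i-1}\chi_l$, and the sum telescopes. By induction, $0\le u_i\le\delta_i$ and $E_ie^{-u_i}=e^{-u_0}$. As $B^I\ge e^{7\ell}$, we conclude that
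$$|E_I-e^{-u}|\le\delta_I+e^{-5\ell}\le e^{-4\ell}.$$

Because $x=(n+\varepsilon)e^{-u}-\varepsilon$, an affine combination of these outputs gives a number $\tilde Z$ with
$$|\tilde Z-Z|\le2n\ell\,12^\ell e^{-4\ell}\le n/4.$$

*The output.* Put $Y=\max\{\tilde Z,n\}$. Outside the exceptional event in (8), the bounds (7) and $D\ge n$ give
$$cr\ell D\le Y\le4D,\qquad Y\le4\ell n.$$
One more layer computes
$$\Lambda=(\ln2)\sum_{i=0}^{\lceil\log_2(4\ell)\rceil}\min\big\{1,\ \max\{0,\ 2^{-i}\tilde Z/n-1\}\big\},$$
which is within $\ln2$ of $\ln(Y/n)$. Output $g=\Lambda+\ln(n/\sqrt{r\ell})$. Then $h=e^g$ is within a factor of two of $Y/\sqrt{r\ell}$, so
$$\mathrm{err}(h,D)\le C/\sqrt{r\ell}\le C\sqrt{N/(nK)}.$$

The depth is $2I+2\le L$. The width is $O(\ell B)=O(W^{2/3}\ln W)$, which is at most $W$ when $W$ is large. For the same reason, $\ell\le W-6$. ∎

### 7.9 Proof of Theorem 3

Use Proposition 6 with $\ell=\lfloor(\ln n)/100\rfloor$. Then $r\ell\ge c$. By (7), every profile $F'$ with NDV $D'$ satisfies
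$$\mathrm{err}(\Phi(F'),D')\le1+\frac C{r\ell}.\tag{15}$$
For the true profile $F$ we have $\Phi(F)\ge cD\ge cn$. Together with (8) and (15), this proves the claim for the linear statistic $Z$.

For the MLE we follow the idea of [1]. Profiles are integer partitions, and an integer $N$ has at most $e^{\pi\sqrt{2N/3}}\le e^{3\sqrt N}$ partitions [2]. This bounds both the number of population profiles and the number of sample profiles. So with probability $1-o(1)$, the observed profile $f$ satisfies
$$\mathbb P(f\mid F)\ge e^{-4\sqrt N}\qquad\text{and}\qquad|Z(f)-\Phi(F)|\le n^{0.9}.$$

For such an $f$, the objective (1) is at least $e^{-7\sqrt N}$ at the true $D$, and hence also at $D^{\sf MLE}$. So some $F'\in\mathcal F(D^{\sf MLE},N)$ has
$$\mathbb P(f\mid F')\ge e^{-7\sqrt N}>\exp(-n^{0.7}).$$
By (8) applied to $F'$, this forces $|Z(f)-\Phi(F')|\le n^{0.9}$. Therefore $\mathrm{err}(\Phi(F'),\Phi(F))\le1+Cn^{-0.1}$. Applying (15) to both $F$ and $F'$ gives
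$$\mathrm{err}(D^{\sf MLE},D)\le1+\frac C{r\ell}\le1+\frac{CN}{n\ln N}.\qquad∎$$
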